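# AN INTEGRAL TEST FOR THE ALMOST SURE FLUCTUATIONS OF SLOWLY CHANGING SYMMETRIC ONE- AND MULTI-SAMPLE STATISTICS

Claude

*Autonomous unpublished manuscript*

Let $S_{\mathbf n}$, $\mathbf n=(n_1,\dots,n_k)$, be statistics of $k$ independent i.i.d. samples which are symmetric within each sample and change by at most 1 when an observation is added. Let $n=n_1+\dots+n_k$, and let $\mathbf n$ range over all vectors whose proportions $n_i/n$ are at least a fixed $\tau\in(0,1/k)$. For nondecreasing $\psi\ge2$, we show that every such family almost surely satisfies $|S_{\mathbf n}-ES_{\mathbf n}|\le\sqrt n\,\psi(n)$ for all but finitely many $\mathbf n$ if and only if

$$\sum_n n^{k/2-1}\,\psi(n)^{-1-2k/3}\,(\log\psi(n))^{-k/3}\,e^{-\psi(n)^2/2}<\infty .$$

For one sample the critical boundary is thus $\psi^2=\log n+\frac13\log\log n+\frac43\log\log\log n$. The main tool is a description of the events on which the bounded difference inequality is nearly attained.

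*AMS subject classifications.* Primary 60F15; secondary 60E15, 60F10.

*Key words and phrases.* Integral test, symmetric statistics, bounded differences, relative entropy, cube root asymptotics.

## 1. Introduction

Henze and Voigt (1992) studied symmetric $k$-sample statistics $S_{\mathbf n}=O(n)$ which change by at most $d_n$ when one observation is added. Using the inequality of Efron and Stein (1981), they proved that convergence of $n^{-1}ES_{\mathbf n}$ implies almost sure convergence of $n^{-1}S_{\mathbf n}$. Their sample sizes have positive limiting proportions, and their growth condition amounts to $d_n=O(n^{1/(2k)-\varepsilon})$. For related strong laws in stochastic geometry see Penrose (2007).

Exponential bounds give more. Let $d_n=1$. The inequality of McDiarmid (1989) yields $S_{\mathbf n}-ES_{\mathbf n}=O(\sqrt{n\log n})$ almost surely. Its refinements by Pinelis (2006) and Bentkus (2007), which are optimal up to a constant factor for a single sample size, can be combined with interpolation. This gives the boundary $\sqrt n\,\psi(n)$ with $\psi^2=k\log n+\gamma\log\log n$ for every $\gamma>k+1$. Sums of i.i.d. signs, on the other hand, fluctuate only on the scale $\sqrt{n\log\log n}$, and their boundaries are described exactly by the test of Kolmogorov and Erdős (1942).

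In this paper we find the corresponding exact test for the whole class of Henze and Voigt (Theorem 2.7). The critical coefficient is $\gamma=1-2k/3$. For $k\ge2$ the test concerns all sample sizes in a cone simultaneously.

The thirds arise as follows. For $k=1$, a deviation of size $x\sqrt n$ has nearly the largest possible probability only if the statistic imitates a sum of almost fair signs. Among $x\sqrt n$ consecutive sample sizes it can imitate several different sums, provided their biases differ. The biases produce a parabolic drift, and this has to dominate the Brownian differences between the sums. There is room for about $(x/\log x)^{1/3}$ sums. The same competition underlies the cube root asymptotics of Chernoff (1964).

The first of these assertions is Lemma 2.2. It is a product space relative of the stability theorems for Gaussian half-spaces [Mossel and Neeman (2015), Eldan (2015)]. Its proof uses the coupling of Marton (1986), convexity of entropy along this coupling as in Gozlan, Roberto, Samson and Tetali (2014), and Herbst's argument. It also uses the idea that small dual total correlation forces an approximate product structure [Austin (2020)]. The labels in Lemma 2.4 follow a device of Dudley (1974).

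We shall repeatedly need the following inequality.

**LEMMA 1.1** [McDiarmid (1989)]. *Let $S$ be a function of $m$ independent variables which changes by at most 2 when one variable is changed. Then, for $\lambda,t\ge0$,*

$$Ee^{\lambda(S-ES)}\le e^{m\lambda^2/2},\qquad P(S-ES\ge t)\le e^{-t^2/2m}.$$

## 2. Main result

Let $X^{(i)}_j$, $1\le i\le k$, $j\in\mathbf N$, be independent random vectors in $\mathbf R^d$, where $X_j^{(i)}$ has law $\mu_i$. Let $d_n>0$ be nondecreasing with $d_n/n$ nonincreasing. For $\mathbf n\in\mathbf N^k$, let $S_{\mathbf n}$ be an integrable function of the first $n_i$ observations of each sample, symmetric within each sample. We call the family *$(d_n)$-slow* if

$$|S_{\mathbf n+e_i}-S_{\mathbf n}|\le d_n\quad\text{a.s.},\qquad \mathbf n\in\mathbf N^k,\ i=1,\dots,k.\tag{2.1}$$

Here $e_i$ is the $i$th unit vector. The coordinate sums of $\mathbf n$ and $\mathbf m$ are written $n$ and $m$. Fix $0<\tau<1/k$ and put $\mathbf N_\tau=\{\mathbf n: n_i\ge\tau n\text{ for all }i\}$.

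The lemmas concern a fixed center $\mathbf n\in\mathbf N_\tau$ and a level $x$ with $x_0\le x\le\log n$. The positive constants $c$, $C$ and the large constant $x_0$ depend only on $k$ and $\tau$. **In this section $o(1)$ denotes a term bounded by $Cn^{-1/6}$.** Such a term is smaller than any power of $1/x$.

We index sample sizes $\mathbf m$ by $u=(\mathbf m-\mathbf n)/\sqrt n$. The *window* $\mathcal W$ consists of those $u$ with $|u|_\infty\le\tau x/16$. Put

$$T_u=S_{\mathbf m}/\sqrt n,\qquad a(u)=ET_u,\qquad \tau_i=n_i/n .$$

In Lemmas 2.2–2.5 we assume that the increments in (2.1) are bounded by 1 for all total sizes up to $n+x\sqrt n$. In Lemmas 2.2–2.4 the sample spaces are also finite, and all their points have positive mass. If two samples with sizes in $\mathcal W$ differ by $\rho$ insertions and deletions, their values of $T$ then differ by at most $\rho/\sqrt n$. (Alternate insertions and deletions to stay within the range of sizes.) Lemma 1.1 gives

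$$\log Ee^{\lambda(T_u-a(u))}\le\lambda^2/2+o(1),\qquad 0\le\lambda\le x.\tag{2.2}$$

For a function $f$ on the disjoint union of the $k$ sample spaces, let $f^0=f-\int f\,d\mu_i$ on the $i$th space, and put

$$\|f\|^2=\sum_i\tau_i\int f^2d\mu_i,\qquad W_u(f)=n^{-1/2}\sum_i\sum_{j\le m_i}f^0(X^{(i)}_j).$$

For $|f|\le Cx$ and $|u|\le Cx$, Taylor's formula gives

$$\log Ee^{W_u(f)}=\tfrac12\|f^0\|^2+o(1).\tag{2.3}$$

Under $P^f$ the observations are independent with densities proportional to $e^{f/\sqrt n}$. On the sample indexed by $u$, the likelihood ratio $dP^f/dP$ is thus $\exp(W_u(f)-\frac12\|f^0\|^2+o(1))$.

A *direction* is a function $\xi$ with values in $[-1,1]$. Its *bias* is $\beta=(\int\xi\,d\mu_i)_{i\le k}$, and $\|\xi^0\|^2\le1-\sum\tau_i\beta_i^2$. We write $D(\cdot\|\cdot)$ for relative entropy. A density $q$ proportional to $e^{\varepsilon\xi}$ satisfies

$$D(q\|1)\le\varepsilon^2/2,\tag{2.4}$$

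since the derivative of the left side in $\varepsilon$ is $\varepsilon$ times a variance of $\xi$.

The first lemma is of a known type, and the method of proof goes back to Eaton (1974).

**LEMMA 2.1.** *Let $(M_j)_{j\le m}$, $m\le2n$, be a martingale starting at 0 with increments bounded by $2/\sqrt n$. Suppose the conditional variances are bounded by constants $s_j^2\le1/n$, where $s^2=\sum s_j^2\ge1/2$. Then*

$$P(M_m\ge y)\le Cy^{-1}e^{-y^2/2s^2},\qquad 2\le y\le2x.$$

*If the increments are independent with variances $s_j^2$, the reverse inequality holds with $c$ in place of $C$.*

**PROOF.** The second assertion is Cramér's theorem in the form given by Feller (1943). For the first, let $f(z)=(z-y+1/y)_+^3$ and $f_j(z)=Ef(z+Z_{j+1}+\dots+Z_m)$, with independent $Z_l\sim N(0,s_l^2)$. Then $f_j''\ge0$. With $b=y/s^2$, Chernoff's bound gives

$$0\le f_j'''(z)\le C\exp\Big(b(z-y)+\tfrac12b^2\sum_{l>j}s_l^2\Big).$$

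Also $Ee^{bM_{j-1}}\le C\exp(\frac12b^2\sum_{l<j}s_l^2)$. Expanding $f_j(M_j)$ and $f_j(M_{j-1}+Z_j)$ around $M_{j-1}$, we obtain

$$Ef_j(M_j)-Ef_{j-1}(M_{j-1})\le Cn^{-3/2}e^{-y^2/2s^2}.$$

Now sum over $j$, and use $f_0(0)\le Cy^{-4}e^{-y^2/2s^2}$ and $P(M_m\ge y)\le y^3Ef(M_m)$. □

**LEMMA 2.2.** *Let $u\in\mathcal W$ and $L=(3k+1)\log x$. Let $\mathcal E\subset\{T_u\ge a(u)+x\}$ be an event determined by the sample indexed by $u$, with $P(\mathcal E)\ge e^{-x^2/2-L}$. Then there is a direction $\xi$ such that*

$$P\big(W_u(\xi)\ge x-CL^2/x\ \big|\ \mathcal E\big)\ge1/2 .$$

**PROOF.** Put $T=T_u-a(u)$ and $\Lambda(\lambda)=\log Ee^{\lambda T}$. Enumerate the observations as $X_1,\dots,X_m$ so that the last $k$ indices $o_1,\dots,o_k$ belong to samples $1,\dots,k$. Densities and integrals for $X_j$ refer to its own law $\mu_i$.

*Step 1: interpolation.* Let $Q=P(\cdot\mid\mathcal E)$, and let $q_j$ be the conditional density of $X_j$ given its predecessors under $Q$. For $0<s<1$ put

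$$q_j^s=1-s+sq_j,\qquad \ell_j=\int|q_j-1|,\qquad \lambda=sx.$$

Construct pairs $(X_j,Y_j)$ successively, using a maximal coupling of $q_j$ and $q_j^s$ given the past. Then $X$ has law $Q$, and $X_j\ne Y_j$ has conditional probability $(1-s)\ell_j/2$. Hence

$$ET(Y)\ge x-(1-s)n^{-1/2}\sum_jE\ell_j.$$

By Pinsker's inequality,

$$sD(q_j\|1)-D(q_j^s\|1)=sD(q_j\|q_j^s)+(1-s)D(1\|q_j^s)\ge\tfrac12s(1-s)\ell_j^2 .$$

Moreover, $\sum_jED(q_j\|1)=D(Q\|P)\le x^2/2+L$.

Let $G$ have density $e^{\lambda T-\Lambda(\lambda)}$, with successive conditional densities $g_j$. Write $g_j^Y$ for $g_j$ given the values $Y_1,\dots,Y_{j-1}$. The preceding bounds and $x\ell/\sqrt n-\ell^2/2\le x^2/2n$ give

$$\begin{aligned}0\le\sum_jED(q_j^s\|g_j^Y)&=\sum_jED(q_j^s\|1)-\lambda ET(Y)+\Lambda(\lambda)\\&\le sL+\Lambda(\lambda)-\lambda^2/2+o(1).\end{aligned}\tag{2.5}$$

Let $\delta>0$ be a small constant, to be fixed in Step 3. Until then $C$ does not depend on $\delta$. By (2.2) and (2.5), for $\delta/L\le s\le2\delta/L$ the function $\Lambda(\lambda)/\lambda-\lambda/2$ lies between $-L/x-o(1)$ and $o(1)$. Its derivative is $(D(G\|P)-\lambda^2/2)/\lambda^2$. By the mean value theorem we can fix $s$ in this interval so that

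$$D(G\|P)\ge\lambda^2/2-4\delta-o(1).\tag{2.6}$$

By the chain rule, convexity, (2.2) and (2.5),

$$D(\mathcal L(Y)\|G)\le\sum_jED(q_j^s\|g_j^Y)\le3\delta.\tag{2.7}$$

*Step 2: the $g_j$ are nearly deterministic.* In this step expectations refer to $G$. Put $\varepsilon=\lambda/\sqrt n$. For $j\notin A$, let $g_{j|A}$ be the conditional density of $X_j$ given $X_A$. It is a mixture of densities of the kind considered in (2.4). Hence $D(g_{j|A}\|1)\le\varepsilon^2/2$, and any two of its values have ratio at most $e^{2\varepsilon}$. Put

$$h(j|A)=\varepsilon^2/2-ED(g_{j|A}\|1)\ge0 .$$

For $A\subset A'$ we have

$$cE\int(g_{j|A'}-g_{j|A})^2\le ED(g_{j|A'}\|g_{j|A})=h(j|A)-h(j|A')\le h(j|A).\tag{2.8}$$

By (2.6) and the chain rule, for every ordering of the variables,

$$\sum_jh(j\mid\text{predecessors of }j)\le5\delta.\tag{2.9}$$

Let $F=\{1,\dots,m-k\}$. For $A\subset F$, let $\gamma_A$ equal $g_{o_i|A}$ on the $i$th sample space. The symmetry of $T$ implies that $g_{j|A}=g_{o_i|A}$ whenever $j\notin A$ belongs to sample $i$. Thus (2.8) and (2.9) give

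$$E\sum_j\int(g_j-\gamma_F)^2\le C\delta,\tag{2.10}$$

the last $k$ terms being $o(1)$.

Choose disjoint $A,B\subset F$, each containing $\lfloor m_i/3\rfloor$ indices of sample $i$ for every $i$. Apply (2.9) to an ordering which starts with $A$. Since $h$ decreases in its second argument, we get

$$\sum_im_ih(o_i|A)\le20\delta,\qquad nE\|\gamma_F-\gamma_A\|^2\le C\delta .\tag{2.11}$$

For the marginal $G_A$ we also get $D(G_A\|P_A)\ge|A|\varepsilon^2/2-5\delta$. The same bounds hold for $B$, whereas $D(G_{A\cup B}\|P_{A\cup B})\le|A\cup B|\varepsilon^2/2$. Subtracting,

$$D(G_{A\cup B}\|G_A\otimes G_B)\le10\delta .$$

The event $n\|\gamma_A-\gamma_B\|^2>1$ has probability at most $C\delta$ under $G$. By Pinsker's inequality it has probability at most $C\sqrt\delta$ under $G_A\otimes G_B$. Furthermore, the nonnegative variable $\sum_im_i(\varepsilon^2/2-D(g_{o_i|B}\|1))$ has mean at most $20\delta$, and it equals $(\lambda^2-n\|\gamma_B-1\|^2)/2+o(1)$. So $\gamma_B$ has a value $\gamma$ for which

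$$n\|\gamma-1\|^2\ge\lambda^2-3,\qquad G(n\|\gamma_A-\gamma\|^2>1)\le C\sqrt\delta.\tag{2.12}$$

Together with (2.10) and (2.11), this gives

$$G\Big(\sum_j\int(g_j-\gamma)^2>15\Big)\le C\sqrt\delta.\tag{2.13}$$

*Step 3: return to $Q$.* Put $p=1+(\gamma-1)/s$. On each sample space this is a density, and $\log p$ has oscillation at most $2x'/\sqrt n$, where $x'=x+o(1)$. Hence $p$ is the density of one observation under $P^{x'\xi}$, for some direction $\xi$. By (2.12),

$$x'^2\|\xi^0\|^2=n\|p-1\|^2+o(1)\ge x^2-4/s^2.\tag{2.14}$$

Let $\chi(y)=|y|\log(1+|y|)$. If $1/2\le g\le2$, then $D(q\|g)$ is comparable, with absolute constants, to $\int\chi(q-g)$. Also $\chi(y)\le y^2$, and $\chi(by)\le b^2\chi(y)$ for $b\ge1$. Since $q_j-p=(q_j^s-\gamma)/s$,

$$D(q_j\|p)\le Cs^{-2}\Big(D(q_j^s\|g_j^Y)+\int(g_j^Y-\gamma)^2\Big).$$

By (2.7), (2.13) and Pinsker's inequality, the sum over $j$ of the brackets exceeds 16 with probability at most $C\sqrt\delta$. Fix $\delta$ so that this is at most $1/4$. We obtain

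$$Q\Big(\sum_jD(q_j\|p)\le K\Big)\ge3/4,\qquad K=CL^2 .$$

Let $I_j$ be the predictable indicator of $\{\sum_{l\le j}D(q_l\|p)\le K\}$, and let $Z=\sum_jI_j\log(q_j/p)(X_j)$. Then $E_QZ\le K$ and $E_Qe^{-Z}\le1$. Therefore $E_QZ_+\le K+1$, and $Q(Z>4K+4)\le1/4$. So with $Q$-probability at least $1/2$,

$$x'W_u(\xi)-\tfrac12x'^2\|\xi^0\|^2+o(1)=\sum_j\log p(X_j)\ge\log\frac1{P(\mathcal E)}-4K-4 .$$

Lemma 1.1 gives $\log(1/P(\mathcal E))\ge x^2/2-o(1)$, and (2.14) completes the proof. □

The next lemma compares different sample sizes.

**LEMMA 2.3.** *Let $\xi$ be a direction with bias $\beta$, let $-x\le r'<r\le x$, and let $v\in\mathcal W$. There is a coupling of $X\sim P^{r\xi}$ and $Y\sim P^{r'\xi}$ with the following property. Outside an event of probability $\exp(-cn^{0.05})$, for all $u\in\mathcal W$ with $|u-v|_\infty\le\tau(r-r')/2$,*

$$T_u(X)\le T_v(Y)+r-r'+\beta\cdot(u-v)+o(1),$$

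$$W_u(\xi)(X)\le W_v(\xi)(Y)+r-r'+o(1).$$

**PROOF.** We treat each sample $i$ separately. Let $p,p'$ be its two tilted densities, and let $N=\lceil n_i+2n^{0.55}\rceil$. Take i.i.d. pairs $(Z_l,U_l)$, $l\le N$, where $Z_l\sim\mu_i$ and $U_l$ is independent and uniform on $[0,N]$. Put $\mathcal Z(p,t)=\{l:U_l\le tp(Z_l)\}$.

List the $Z_l$ with $l\in\mathcal Z(p,n_i+n^{0.55})$ in increasing order of $U_l/p(Z_l)$, and continue the list by independent draws from $p$. This produces an i.i.d. sequence with density $p$, which we take for $X$. Define $Y$ in the same way from $p'$.

For $t=n_i+\sqrt n\,u_i$ and $t'=n_i+\sqrt n\,v_i$,

$$tp-t'p'=\sqrt n\,\big(u_i-v_i+\tau_i(r-r')\xi^0\big)+O(x^2).$$

Consider $N-|\mathcal Z(p,t)|$, $N-|\mathcal Z(p',t')|$, $|\mathcal Z(p,t)\triangle\mathcal Z(p',t')|$, and the difference of the sums of $\xi^0(Z_l)$ over the two sets. Their means are

$$N-t,\qquad N-t',\qquad \int|tp-t'p'|\,d\mu_i,\qquad \int(tp-t'p')\xi^0d\mu_i .$$

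Each is a sum of independent bounded terms with total variance $O(n^{0.55})$. By Bernstein's inequality, all are within $n^{0.3}$ of their means, simultaneously in $u$, outside an event of the stated probability. In particular, the two sets differ from the first $t$ terms of $X$ and the first $t'$ terms of $Y$ in at most $n^{0.3}$ points each. The second assertion follows, since $\|\xi^0\|\le1$.

For the first it remains to check that

$$\int|b+\rho\xi^0|\,d\mu_i\le\rho+\beta_ib\qquad\text{if }|b|\le\rho/2 .$$

By convexity we may suppose that $\xi=\pm1$, and by symmetry that $\beta_i\ge0$. The left side is then

$$\rho(1-\beta_i^2)+\beta_ib+(1+\beta_i)\big(-b-\rho(1-\beta_i)\big)_+ .$$

The claim follows from $(1+\beta_i)(\beta_i-\frac12)_+\le\beta_i^2$. □

Put $\eta=x^{-0.99}$ and $J=(x/\log x)^{1/3}$. A pair $(u,\xi)$, with $u\in\mathcal W$ and $\xi$ a direction, is called *active* if the event

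$$\mathcal E(u,\xi)=\{T_u\ge a(u)+x,\ W_u(\xi)\ge x-\eta\}$$

has probability at least $e^{-x^2/2-\eta x}$. Its *label* is $z=u/x+x\beta\in\mathbf R^k$. By (2.3) and Chernoff's bound, an active pair satisfies

$$\sum_i\tau_i\beta_i^2\le1-\|\xi^0\|^2\le5\eta/x.\tag{2.15}$$

If $(u',\xi')$ is another active pair, with bias $\beta'$, and $\theta=\|\xi^0-\xi'^0\|$, then

$$\tau|\beta-\beta'|\le\sum_i\tau_i\int(1-\xi\xi')\,d\mu_i\le\theta^2/2+10\eta/x .\tag{2.16}$$

Here we used (2.15) and the inequality $|y-y'|\le1-yy'$ for $y,y'\in[-1,1]$.

**LEMMA 2.4.** *There is a constant $c_0>0$ such that two active pairs whose labels are within distance $c_0/J$ satisfy $|u-u'|\le x^{0.7}$ and $\theta\le x^{-0.9}$.*

**PROOF.** Changing measure on $\mathcal E(u,\xi)$ gives

$$P^{x\xi/2}(T_u\ge a(u)+x)\ge\exp\big(-x^2/8-3\eta x/2-o(1)\big).$$

Lemma 1.1, applied under $P^{x\xi/2}$, therefore shows that $E^{x\xi/2}T_u\ge a(u)+x/2-4\eta$. Taking expectations in Lemma 2.3, we obtain

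$$E^{r\xi}T_v\ge a(u)+\beta\cdot(v-u)+r-5\eta,\qquad v\in\mathcal W,\ 0\le r\le x/4.\tag{2.17}$$

The same holds for $(u',\xi')$. Put

$$\Delta=a(u)-a(u')-\beta'\cdot(u-u'),\qquad\Delta'=a(u')-a(u)-\beta\cdot(u'-u).$$

Then $\Delta+\Delta'=(\beta-\beta')\cdot(u-u')$, and (2.17) with $r=0$ gives $\Delta,\Delta'\ge-5\eta$. Expanding $|z-z'|^2$, we find

$$|u-u'|^2/x^2+x^2|\beta-\beta'|^2\le c_0^2/J^2+20\eta .$$

Hence

$$|u-u'|\le2c_0x/J\le x^{0.7},\qquad|\beta-\beta'|\le2c_0/(xJ).\tag{2.18}$$

Suppose that $\theta>x^{-0.9}$, and put $r=\sqrt{\log x}/\theta\le x^{0.91}$. On the sample indexed by $u$, let $\pi=P^{r\xi}$ and $\pi'=P^{r\xi'}$, and let $G$ have density proportional to $e^{rT_u}$. By (2.2), (2.4) and (2.17),

$$D(\pi\|G)\le5r\eta+o(1)\le6x^{-0.08},\qquad D(\pi'\|G)\le r\Delta+1.$$

By (2.3), the Hellinger affinity of $\pi$ and $\pi'$ is $\exp(-r^2\theta^2/8+o(1))\le2x^{-1/8}$. So there is an event $A$ with $\pi(A)+\pi'(A^c)\le2x^{-1/8}$. Pinsker's inequality gives $G(A)\le x^{-0.03}$, and therefore

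$$D(\pi'\|G)\ge\pi'(A)\log\frac1{G(A)}-\log2\ge0.02\log x .$$

Thus $\Delta\ge0.01\,\theta\sqrt{\log x}$. By symmetry the same bound holds for $\Delta'$.

On the other hand, (2.16) gives $|\beta-\beta'|\le\theta^2/\tau$. With (2.18),

$$\Delta+\Delta'\le|u-u'|\,|\beta-\beta'|^{1/2}\,\theta\tau^{-1/2}\le(2c_0)^{3/2}\tau^{-1/2}\,\theta\sqrt{\log x}.$$

For small $c_0$ this is a contradiction. □

**LEMMA 2.5.** *For arbitrary $\mu_1,\dots,\mu_k$ and every set $\mathcal U\subset\mathcal W$ of at most $x^{3k}$ points,*

$$P\Big(\max_{u\in\mathcal U}(T_u-a(u))>x\Big)\le CJ^kx^{-1}e^{-x^2/2}.$$

**PROOF.** Condition the statistics on the cells of a finite partition of $\mathbf R^d$ that contain the observations. This preserves symmetry, the bound on the increments, and the means. By martingale convergence along refining partitions and Fatou's lemma, we may thus assume that the sample spaces are finite.

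Fix $u\in\mathcal U$. Apply Lemma 2.2 to $\{T_u\ge a(u)+x\}$, remove the part on which $W_u(\xi)\ge x-\eta$, and repeat with the remainder. Each step produces an active pair and at least halves the probability. After at most $2L+2$ steps the remainder has probability below $e^{-x^2/2-L}$. The remainders for all $u\in\mathcal U$ contribute at most $x^{-1}e^{-x^2/2}$. It remains to consider a union of at most $x^{3k+1}$ events $\mathcal E(u,\xi)$ with active pairs.

Partition $\mathbf R^k$ into congruent cubes of diameter $c_0/J$, and group the pairs according to the cube containing their label. Let $\mathcal K$ be one group. Let $\xi$ be one of its directions, with bias $\beta$. We claim that

$$P\Big(\bigcup_{(u,\xi')\in\mathcal K}\mathcal E(u,\xi')\Big)\le Cx^{-1}e^{-x^2/2}e^{-cx^2|\beta|^2}+e^{-x^2/2-x^{0.09}}.\tag{2.19}$$

This suffices. Indeed, the label belonging to $\xi$ satisfies $|z|\le1+x|\beta|$, so the factors $e^{-cx^2|\beta|^2}$ sum to at most $CJ^k$.

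For $(u,\xi')\in\mathcal K$, Lemma 2.4 and (2.15) give

$$\|x\xi'^0+x^{0.9}(\xi'^0-\xi^0)\|^2\le x^2+2x^{0.1}+1 .$$

Chernoff's bound for this linear combination shows that

$$P\big(W_u(\xi')\ge x-\eta,\ W_u(\xi'-\xi)\ge x^{-0.76}\big)\le e^{-x^2/2-x^{0.1}}.$$

So, at a cost covered by the last term of (2.19), we may replace the condition on $W_u(\xi')$ by $W_u(\xi)\ge x-2x^{-0.76}$.

Let $v$ minimize $a(u)-\beta\cdot u$ over the points $u$ occurring in $\mathcal K$. Put $r=x^{3/4}$ and $y=x-r$. Couple $X\sim P$ with $Y\sim P^{-r\xi}$ by Lemma 2.3, which applies because $|u-v|\le x^{0.7}$. Outside its negligible exceptional event, if $X$ belongs to any of the modified events, then $Y$ belongs to the single event

$$B=\{T_v\ge a(v)+y-1/x,\ W_v(\xi)\ge y-1/r\}.$$

By (2.15), the likelihood ratio on $B$ is at most $Ce^{-ry-r^2/2}$. Hence

$$P^{-r\xi}(B)\le Ce^{(y^2-x^2)/2}P(B).\tag{2.20}$$

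Finally, put $\varepsilon=x^{-1/4}$ and $H=(1-\varepsilon)(T_v-a(v))+\varepsilon W_v(\xi)$. On $B$ we have $H\ge y-2/x$. Given the past, the increment of the Doob martingale of $H$ at an observation from sample $i$ is $n^{-1/2}\zeta^0$. Here $\zeta=(1-\varepsilon)\sigma+\varepsilon\xi$ for some $\sigma$ with $|\sigma|\le1$. Pointwise,

$$1-\zeta^2\ge2\varepsilon(1-\varepsilon)(1-\sigma\xi)\ge\varepsilon|\sigma-\xi| .$$

Writing $\ell=\int|\sigma-\xi|\,d\mu_i$ and noting that $|\beta_i|\le\varepsilon$, we get

$$1-\operatorname{Var}\zeta\ge\varepsilon\ell+(|\beta_i|-\ell)_+^2\ge\beta_i^2/4 .$$

Lemma 2.1 now gives $P(B)\le Cx^{-1}\exp(-y^2/2-cx^2|\beta|^2)$. With (2.20), this proves (2.19). □

The following construction shows that Lemma 2.5 has the right order. Here we do not restrict $u$ to $\mathcal W$.

**LEMMA 2.6.** *Let all observations be uniform on $[0,1]$. There is a 1-slow family such that*

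$$|T_u|\le(5x-|u|_\infty)_+,\qquad E|T_u|\le C\sqrt{\log x}$$

*for all $u$, and*

$$P\Big(\max_{|u|_\infty\le2x}(T_u-a(u))\ge x+1/x\Big)\ge cJ^kx^{-1}e^{-x^2/2}.$$

**PROOF.** Let $I=\lfloor(16k+16)^{-1/3}J\rfloor$. For $j\in\{1,\dots,I\}^k$ put $\beta^j=j/(Ix)$. On sample $i$, let $\xi^j$ equal $1$ on $[0,(1+\beta^j_i)/2]$ and $-1$ elsewhere. Then $\xi^j$ has bias $\beta^j$. Define

$$V_u^j=W_u(\xi^j)+\beta^j\cdot u-\tfrac12x^2|\beta^j|^2,\qquad V_u=\max_jV^j_u .$$

Let $T_u$ be $V_u$ truncated at $\pm(5x-|u|_\infty)_+$. Up to an additive constant, $\sqrt n\,V^j_u$ is the sum of the signs $\xi^j(X)$ over the observations. Maxima and minima preserve (2.1), so $\sqrt n\,T_u$ is 1-slow. The bound on $E|T_u|$ is the usual one for a maximum of $I^k$ sub-Gaussian variables.

Choose an index $u^j=x^2\beta^j+O(n^{-1/2})$. At $u=u^j$ we have, for $l\ne j$,

$$V_u^l-V_u^j=W_u(\xi^l-\xi^j)-\frac{|l-j|^2}{2I^2}+o(1),\qquad\|\xi^l-\xi^j\|^2\le\frac{2|l-j|}{Ix}.$$

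With $b=x/(4I)\ge1$, (2.3) gives

$$E(V_u^l-V_u^j)_+\le Ee^{b(V_u^l-V_u^j)}\le2e^{-x/(16I^3)}\le2x^{-k-1}.$$

Hence $EV_u\le EV^j_u+1/x$. The truncation level is at least $3x$ and $0\le EV^j_u\le k$, so $a(u)\le EV_u^j+2/x$. Consequently $T_{u^j}-a(u^j)\ge x+1/x$ on the event

$$A_j=\{W_{u^j}(\xi^j)\ge x+3/x\}.$$

The variance of $W_{u^j}(\xi^j)$ is at least $1-x^{-2}-o(1)$. Thus Lemma 2.1 gives $P(A_j)\ge cx^{-1}e^{-x^2/2}$.

For $l\ne j$ we have $\|(\xi^j+\xi^l)/2\|^2\le1-\tau/(2Ix)$. Apply Chernoff's bound to the average of $W_{u^j}(\xi^j)$ and $W_{u^l}(\xi^l)$. The difference of the sample sizes changes the exponent only by $o(1)$, and we get

$$P(A_j\cap A_l)\le2\exp\big(-x^2/2-\tau x/(4I)\big).$$

Bonferroni's inequality completes the proof. □

We can now prove the integral test. Put

$$F(y)=y^{-1-2k/3}(\log y)^{-k/3}e^{-y^2/2},\qquad y\ge2 .$$

**THEOREM 2.7.** *Let $0<\tau<1/k$, let $d_n>0$ be nondecreasing with $d_n/n$ nonincreasing, and let $\psi\ge2$ be nondecreasing. Consider the series*

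$$\sum_{n=1}^\infty n^{k/2-1}F(\psi(n)).\tag{2.21}$$

(a) *If (2.21) converges, then for all $\mu_1,\dots,\mu_k$ and every $(d_n)$-slow family, almost surely*

$$|S_{\mathbf n}-ES_{\mathbf n}|\le d_n\sqrt n\,\psi(n)\quad\text{for all but finitely many }\mathbf n\in\mathbf N_\tau .$$

(b) *If (2.21) diverges, then for all atomless $\mu_1,\dots,\mu_k$ there is a $(d_n)$-slow family such that almost surely*

$$S_{\mathbf n}-ES_{\mathbf n}>d_n\sqrt n\,\psi(n)\quad\text{for infinitely many }\mathbf n\in\mathbf N_\tau .$$

**PROOF.** Since $F$ decreases, (2.21) converges if and only if $\sum_l2^{lk/2}F(\psi(2^l))$ does. Let $B_l=\{\mathbf m\in\mathbf N_\tau:2^l\le m<2^{l+1}\}$. For $x\le\log n$, the quantities $d_m$ and $\sqrt m$ vary only by factors $1+O(x/\sqrt n)$ over the range $|m-n|\le Cx\sqrt n$.

(a) Put $y_l=\min(\psi(2^l),2\sqrt{kl})$. Then $\sum_l2^{lk/2}F(y_l)<\infty$, and in particular $y_l\to\infty$. For large $l$, take $x=y_l-4/y_l$ and cover $B_l$ by $C(2^{l/2}/x)^k$ windows with centers in $B_l$.

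In the window with center $\mathbf n$, divide the statistics by $d_{\lceil n+x\sqrt n\rceil}$. A violation of the asserted bound then implies $|T_u-a(u)|>x+2/x$ for some $u\in\mathcal W$. The function $T_u-a(u)$ is 2-Lipschitz in $u$ for the $\ell^1$ norm, and $\mathcal W$ has a $1/x$-net of at most $x^{3k}$ points. Lemma 2.5, applied to $S$ and $-S$, bounds the probability of a violation in $B_l$ by

$$C(2^{l/2}/x)^kJ^kx^{-1}e^{-x^2/2}\le C2^{lk/2}F(y_l).$$

The Borel–Cantelli lemma gives (a).

(b) Put $x_l=\max(\psi(2^{l+1}),\sqrt{l/2})$ for large $l$. Since $2^{lk/2}F(\sqrt{l/2})\to\infty$, the series $\sum_l2^{lk/2}F(x_l)$ diverges. It still diverges after we discard all $l$ with $x_l>2\sqrt{kl}$.

For each remaining large $l$, place at least $c(2^{l/2}/x_l)^k$ disjoint cubes in $B_l$, a cube with center $\mathbf n$ having half-width $6x_l\sqrt n$. As the $\mu_i$ are atomless, each observation can be mapped measurably to an infinite sequence of independent uniform variables. Assign a different coordinate of this sequence to each cube.

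On each cube, use the family of Lemma 2.6 with $x=x_l$, computed from the assigned coordinate and multiplied by the minimum of $d_m$ over the cube. Put $S_{\mathbf m}=0$ outside the cubes. The statistics vanish near the boundaries of the cubes, so the resulting family is $(d_n)$-slow.

The events in Lemma 2.6 for different cubes are independent. Their probabilities sum to at least $c\sum_l2^{lk/2}F(x_l)=\infty$, so almost surely infinitely many of them occur. Each implies, for some $\mathbf m$ in its cube,

$$S_{\mathbf m}-ES_{\mathbf m}\ge d_m\sqrt m\,\big(x_l+1/x_l-o(1)\big)>d_m\sqrt m\,\psi(m).\qquad\square$$

## 3. Applications

### 3.1. *Explicit boundaries.*

Write $\log_2$ and $\log_3$ for the iterated logarithms. Call $(b_n)$ a *universal boundary* if, for all $\mu_1,\dots,\mu_k$ and every 1-slow family, almost surely $|S_{\mathbf n}-ES_{\mathbf n}|\le b_n$ for all but finitely many $\mathbf n\in\mathbf N_\tau$.

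**THEOREM 3.1.** *The sequence given for large $n$ by*

$$b_n^2=n\,(k\log n+\gamma\log_2n+\gamma'\log_3n)$$

*is a universal boundary if and only if either $\gamma>1-2k/3$, or $\gamma=1-2k/3$ and $\gamma'>2-2k/3$.*

**PROOF.** The terms of (2.21) are of order $n^{-1}(\log n)^{-1/2-k/3-\gamma/2}(\log_2n)^{-k/3-\gamma'/2}$. □

In particular, the largest possible upper limit of $|S_{\mathbf n}-ES_{\mathbf n}|/\sqrt{n\log n}$ over $\mathbf N_\tau$ is $\sqrt k$. The sequence $\sqrt{kn\log n}$ itself is a universal boundary for $k\ge2$, but not for $k=1$.

REMARK. After division by a constant, the nearest neighbor counts and run counts of Henze and Voigt (1992) are 1-slow. Theorem 3.1 therefore applies to them. Its optimality concerns the whole class, and particular statistics may obey smaller boundaries.

### 3.2. *The growth condition in the strong law.*

Lemma 1.1 shows that the growth condition of Henze and Voigt may be replaced by $d_n=o(\sqrt{n/\log n})$. The construction above shows that nothing weaker will do.

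**THEOREM 3.2.** *Let $d_n>0$ be nondecreasing with $d_n/n$ nonincreasing. The following are equivalent.*

(i) $d_n\sqrt{(\log n)/n}\to0$.

(ii) *For all $\mu_1,\dots,\mu_k$, every $(d_n)$-slow family with $|S_{\mathbf n}|\le n$, and every sequence of sample sizes tending to infinity with positive limiting proportions, $n^{-1}ES_{\mathbf n}\to b$ implies $n^{-1}S_{\mathbf n}\to b$ almost surely.*

**PROOF.** Lemma 1.1 and the Borel–Cantelli lemma show that (i) implies (ii).

Suppose that (i) fails, and first let $k=1$. For some $\varepsilon\in(0,1/5)$ there are infinitely many $l$ with $d_{2^l}\ge\varepsilon\sqrt{2^l/l}$. Carry out the construction in Theorem 2.7(b) for these $l$ only, with $x_l=\sqrt{l/2}$ and with multiplier $\varepsilon\sqrt{2^l/l}$. By Lemma 2.6, for $m\in B_l$,

$$|S_m|\le5\varepsilon2^l\le m,\qquad E|S_m|/m\le C\sqrt{\log x_l}/x_l\to0 .$$

Yet almost surely $S_m-ES_m\ge\varepsilon m/3$ infinitely often, so (ii) fails.

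For $k\ge2$, apply this statistic to the first sample and take $n_1=\dots=n_k$. □

## REFERENCES

AUSTIN, T. (2020). Multi-variate correlation and mixtures of product measures. *Kybernetika* **56** 459–499.

BENTKUS, V. (2007). On measure concentration for separately Lipschitz functions in product spaces. *Israel J. Math.* **158** 1–17.

CHERNOFF, H. (1964). Estimation of the mode. *Ann. Inst. Statist. Math.* **16** 31–41.

DUDLEY, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* **10** 227–236.

EATON, M. L. (1974). A probability inequality for linear combinations of bounded random variables. *Ann. Statist.* **2** 609–614.

EFRON, B. and STEIN, C. (1981). The jackknife estimate of variance. *Ann. Statist.* **9** 586–596.

ELDAN, R. (2015). A two-sided estimate for the Gaussian noise stability deficit. *Invent. Math.* **201** 561–624.

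ERDŐS, P. (1942). On the law of the iterated logarithm. *Ann. of Math.* **43** 419–436.

FELLER, W. (1943). Generalization of a probability limit theorem of Cramér. *Trans. Amer. Math. Soc.* **54** 361–372.

GOZLAN, N., ROBERTO, C., SAMSON, P.-M. and TETALI, P. (2014). Displacement convexity of entropy and related inequalities on graphs. *Probab. Theory Related Fields* **160** 47–94.

HENZE, N. and VOIGT, B. (1992). Almost sure convergence of certain slowly changing symmetric one- and multi-sample statistics. *Ann. Probab.* **20** 1086–1098.

MARTON, K. (1986). A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory* **32** 445–446.

MCDIARMID, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics* (J. Siemons, ed.) 148–188. Cambridge Univ. Press.

MOSSEL, E. and NEEMAN, J. (2015). Robust dimension free isoperimetry in Gaussian space. *Ann. Probab.* **43** 971–991.

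PENROSE, M. D. (2007). Laws of large numbers in stochastic geometry with statistical applications. *Bernoulli* **13** 1124–1150.

PINELIS, I. (2006). On normal domination of (super)martingales. *Electron. J. Probab.* **11** 1049–1070.
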